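\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm,algorithmicx}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rad}{rad}

\title{\LARGE \bf Noise Margins for Polynomial-Time Data-Driven LQR with Input Constraints: Receding Horizon versus Linear Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This letter studies the conservatism that polynomial-time computation forces on the input-constrained linear quadratic regulator (LQR) when the plant is known only through $N$ full-rank samples with $\ell_\infty$-bounded noise. The data have margin $\alpha$ if some linear gain and quadratic Lyapunov function certify the input bound, a cost bound and a decay rate $\rho$ even after the noise bound is multiplied by $\alpha$. We give a receding-horizon controller that needs only the margin $1+6/\sqrt{1-\rho}$, whatever the dimensions and the number of samples. It meets the input bound and the same disturbance-free cost bound, tolerates persistent disturbances, and has decay rate $(1+\rho)/2$. Each step takes time polynomial in the problem size and $1/(1-\rho)$. In contrast, for multi-input plants and fixed $\rho\ge1/2$, computing a stabilizing linear time-invariant controller needs a margin of order $\sqrt{\log N}$. A semidefinite program attains this order, and no deterministic polynomial-time algorithm improves it unless NP has quasi-polynomial algorithms. Finally, for multi-input plants that may drift within the consistency set, $(1-\rho)^{-1/2}$ is the optimal order of a size-independent margin among all deterministic polynomial-time controllers, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$.
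\end{abstract}

\section{INTRODUCTION}

The standard way to make the linear quadratic regulator (LQR) robust, and to make it respect input bounds, is to search for a gain together with an invariant ellipsoid. Repeating this search at every step gives a robust model predictive controller \cite{kothare}. The search is a semidefinite program (SDP) whose size grows with the number of vertices of the uncertainty set.

In data-driven control, the uncertainty set consists of all plants consistent with the measurements. For noise with an energy bound, the matrix S-lemma gives an exact and tractable design \cite{slemma}. For a bound on each sample, the usual multiplier conditions are only sufficient \cite{bisoffi,berberich}. With $\ell_\infty$-bounded noise the set is a polytope with exponentially many vertices, which is handled in \cite{dai} by sum-of-squares relaxations.

Zheng and Sznaier \cite{zheng} added input constraints to this approach, and recompute the gain in a receding-horizon (RH) fashion from all execution data. Their relaxation of order $r$ has a cost that grows like $n^{6r+3}$ in the state dimension $n$. Its conservatism at a fixed order is not bounded there, and the Lyapunov argument concerns the disturbance-free loop. This leaves two questions. How much conservatism is unavoidable in polynomial time? Can RH control avoid conservatism that the design of a gain cannot?

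Known hardness results in robust control, such as \cite{nemirovski93,blondel}, concern deciding whether a specification can be met. They do not exclude a fast design method for data that are informative with room to spare. It is also known that nonlinear feedback can stabilize families that no linear controller stabilizes \cite{megretski,shakouri}. Our comparison is of a different kind. A good linear gain is assumed to exist, and the issue is whether its performance can be reached efficiently.

We measure conservatism by the \emph{margin}, the factor by which the noise bound can be increased while a certified gain with decay rate $\rho$ still exists. For $N$ full-rank samples, our contributions are:
\begin{enumerate}
\item An RH controller that succeeds, with rate $(1+\rho)/2$, under the margin $1+6/\sqrt{1-\rho}$ (Theorem~\ref{thm:rh}). Its running time is polynomial in the problem size and $1/(1-\rho)$. Under the margin $1+18/(1-\rho)$ it also competes with nonlinear feedback certified by an arbitrary norm.
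\item The threshold $\Theta(\sqrt{\log N})$ for computing linear time-invariant (LTI) controllers at fixed $\rho\ge1/2$ (Theorems~\ref{thm:sdp} and \ref{thm:lti}). The lower bound assumes that NP has no quasi-polynomial algorithms. It covers dynamic controllers of any order, even if only stability is required and no certificate is returned.
\item A lower bound of order $(1-\rho)^{-1/2}$ for all polynomial-time controllers, if the plant may drift in the consistency set and $\mathrm{NP}\not\subseteq\mathrm{P/poly}$ (Theorem~\ref{thm:all}). The RH controller attains this order for such plants.
\end{enumerate}
The lower bounds concern deterministic algorithms and a growing number of inputs. Under these assumptions, the first two results show that an RH controller can efficiently do the work of a linear gain that cannot be efficiently found.

Section~\ref{sec:pre} formulates the problem. Section~\ref{sec:rh} gives the RH controller, Section~\ref{sec:lti} treats linear feedback, and Section~\ref{sec:all} treats arbitrary controllers. Section~\ref{sec:con} lists what remains open.

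\section{PRELIMINARIES}\label{sec:pre}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\one$ for the all-ones vector, and $\langle M,M'\rangle=\Tr(M^TM')$. A sign vector has entries $\pm1$. For a matrix $\Phi$ of full row rank, let
\begin{align*}
S(\Phi)&=\{\theta:\|\Phi^T\theta\|_\infty\le1\},\\
\|\phi\|_\Phi&=\min_{\Phi g=\phi}\|g\|_1=\max_{\theta\in S(\Phi)}\theta^T\phi .
\end{align*}
The last equality is linear programming duality. We set $\rad S=\max_{\theta\in S}\|\theta\|$.

\subsection{Consistency Set and Duality}
Consider the plant
\[
x_{t+1}=\Theta\phi_t+w_t,\quad \Theta=[A\ B],\quad \phi_t=(x_t,u_t),
\]
with $x_t\in\R^n$, $u_t\in\R^m$ and $\|w_t\|_\infty\le\epsilon$, where $\epsilon>0$. The columns of $\Phi\in\R^{(n+m)\times N}$ are the recorded state-input pairs, and those of $X^+$ are their successors. The consistency set at level $\epsilon'$ is
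\[
\C(\epsilon')=\{\Theta: |(X^+-\Theta\Phi)_{ik}|\le\epsilon'\ \text{for all } i,k\}.
\]
Throughout, $\Phi$ has full row rank and the plant lies in $\C(\epsilon)$. A \emph{drifting plant} is an arbitrary sequence $\Theta_t\in\C(\epsilon)$ acting in place of $\Theta$.

\begin{lemma}\label{lem:dual}
Let $\hat\Theta\in\C(\epsilon)$ and $\alpha\ge1$.
(i) For every $g$, $\|\hat\Theta\Phi g-X^+g\|_\infty\le\epsilon\|g\|_1$.
(ii) If $\|e\|_\infty\le(\alpha-1)\epsilon\|\phi\|_\Phi$, then $\hat\Theta\phi+e=\Theta\phi$ for some $\Theta\in\C(\alpha\epsilon)$.
\end{lemma}
\begin{proof}
Part (i) is H\"older's inequality. For (ii) with $\phi\ne0$, choose $\theta\in S(\Phi)$ with $\theta^T\phi=\|\phi\|_\Phi$, and take $\Theta=\hat\Theta+e\theta^T/\|\phi\|_\Phi$.
\end{proof}

\subsection{Semidefinite Bounds}
\begin{lemma}[\hspace{1sp}\cite{nrt,nesterov}]\label{lem:round}
Let $H\succeq0$ and suppose $\|Fz\|_\Phi^2\le b\,z^THz$ for all $z$. Then there is a diagonal $\Lambda\succeq0$ with
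\begin{equation}\label{eq:round}
\begin{bmatrix}\Phi\Lambda\Phi^T&F\\F^T&H\end{bmatrix}\succeq0
\end{equation}
and $\Tr\Lambda\le2b\ln(2N)$. If $\Phi=I$, one can take $\Tr\Lambda\le\pi b/2$. Conversely, \eqref{eq:round} implies the hypothesis with $b=\Tr\Lambda$.
\end{lemma}

Indeed, the hypothesis says that $\ker H\subseteq\ker F$ and that the maximum of $\theta^TFH^\dagger F^T\theta$ on $S(\Phi)$ is at most $b$. The least $\Tr\Lambda$ is the value of the semidefinite relaxation of this maximum, and the two factors are the cited bounds on its gap.

\subsection{Problem Formulation}
Let $\ell(\phi)=\|C\phi\|^2$ and $\ell_t=\ell(\phi_t)$, where $C$ has full column rank and least singular value $\mu>0$. For LQR weights $Q,R\succ0$ and a target cost $\gamma$, take $C^TC=\mathrm{diag}(Q,R)/\gamma$. An \emph{instance} consists of rational $\Phi,X^+,\epsilon,C,x_0$ and $\rho\in(0,1)$.

\begin{definition}
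A \emph{certificate at level $\epsilon'$} is a norm $V$ and a feedback $u(\cdot)$ such that, for all $x$ and $\phi=(x,u(x))$,
\begin{subequations}\label{eq:cert}
\begin{align}
&V(\Theta\phi)^2+\ell(\phi)\le\rho^2V(x)^2\quad\forall\,\Theta\in\C(\epsilon'),\label{eq:ca}\\
&\|u(x)\|_\infty\le V(x),\label{eq:cb}\\
&V(x_0)\le1,\quad V(w)\le1-\rho\ \text{ if }\|w\|_\infty\le\epsilon'.\label{eq:cc}
\end{align}
\end{subequations}
It is \emph{quadratic} if $V(x)^2=x^TP^{-1}x$ and $u(x)=Kx$. An instance has \emph{margin} $\alpha\ge1$ if it has a quadratic certificate at level $\alpha\epsilon$.
\end{definition}

As in \cite{kothare}, the cost is measured from $x_0$, whereas \cite{zheng} bounds a stationary cost. Put $\omega_t=\|w_t\|_\infty/\epsilon$. A trajectory \emph{meets the specification at rate} $\sigma\in(0,1)$ if, for all $t$, $\|u_t\|_\infty\le1$ and
\begin{align}
\sqrt{\ell_t}&\le\sigma^t+(1-\sigma)\sum\nolimits_{j<t}\sigma^{t-1-j}\omega_j,\label{eq:iss}\\
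\sum\nolimits_{j<t}\ell_j&\le1+(1-\sigma)\sum\nolimits_{j<t}\omega_j^2.\label{eq:cost}
\end{align}
The first bound is an input-to-state stability estimate, and its right side is at most one. For $w=0$ the second says that the LQR cost is at most $\gamma$.

\begin{lemma}\label{lem:spec}
The specification holds at rate $\sigma$ if there are numbers $V_t$ with $V_0\le1$, $\|u_t\|_\infty\le V_t$, $\ell_t\le\sigma^2V_t^2$ and
\[
V_{t+1}\le(\sigma^2V_t^2-\ell_t)^{1/2}+(1-\sigma)\omega_t .
\]
\end{lemma}
\begin{proof}
Iterating $V_{t+1}\le\sigma V_t+(1-\sigma)\omega_t$ gives \eqref{eq:iss} and $V_t\le1$. The inequality $(a+b)^2\le a^2/\sigma+b^2/(1-\sigma)$ gives $V_{t+1}^2\le V_t^2-\ell_t+(1-\sigma)\omega_t^2$, which sums to \eqref{eq:cost}.
\end{proof}

In particular, the feedback of a certificate at level $\epsilon$ meets the specification at rate $\rho$.

\begin{problem}
How large a margin does a polynomial-time method need in order to meet the specification for all consistent plants? The method receives the instance but not the certificate, and need not verify that a certificate exists.
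\end{problem}

\section{Data-Driven Receding-Horizon LQR}\label{sec:rh}

\subsection{Control Law}
Let $\delta=(1-\rho)/4$ and $\sigma=\rho+2\delta=(1+\rho)/2$. Choose a horizon $L\ge1$ with $(1+\delta)^L\ge2/(\mu\epsilon)$. For $a>0$, let $W_a(x)$ be the minimum of $b_0$ subject to $z_0=x$, $z_L=0$, $b_L\ge0$ and, for $0\le s<L$,
\begin{subequations}\label{eq:prog}
\begin{align}
&(z_s,v_s)=\Phi g_s,\qquad \|v_s\|_\infty\le b_s,\\
&b_{s+1}+a\|z_{s+1}-X^+g_s\|_\infty+a\epsilon\|g_s\|_1\le q_s,\label{eq:pb}\\
&\|(q_s,C\Phi g_s)\|\le\sigma b_s.\label{eq:pc}
\end{align}
\end{subequations}
The plan spends a budget $b_s$ on the stage cost and on prediction errors, and $a$ is the price of a unit error. The program is always feasible. Its minimum is attained, because a bound on $b_0$ bounds all the variables.

\begin{algorithm}[h]
\caption{Data-Driven RH LQR with an Error Budget}\label{alg}
\begin{algorithmic}[1]
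\State Set $a\gets(1-\sigma)/\epsilon$; halve $a$ until $W_a(x_0)\le1$
\State For $t=0,1,\dots$:
\State \quad Solve \eqref{eq:prog} at $x=x_t$ and apply $u_t\gets v_0$
\State \quad Append $\phi_t$ to $\Phi$ and the measured $x_{t+1}$ to $X^+$
\end{algorithmic}
\end{algorithm}

The $\ell_1$ penalty on $g_s$ is familiar from data-enabled predictive control \cite{deepc}, and the use of gauges of contractive sets as Lyapunov functions from \cite{blanchini}. The new point is that this program succeeds whenever a certificate exists with a margin that depends only on $\rho$.

\begin{theorem}\label{thm:rh}
Suppose that there is a quadratic certificate at level $\alpha\epsilon$ with $\alpha=1+6/\sqrt{1-\rho}$, or any certificate at level $\alpha\epsilon$ with $\alpha=1+18/(1-\rho)$. Then:
\begin{enumerate}
\item Line 1 ends within $1+\log_2(1/(\mu\epsilon))$ trials.
\item For every $\Theta\in\C(\epsilon)$ and all $\|w_t\|_\infty\le\epsilon$, Algorithm~\ref{alg} meets the specification at rate $(1+\rho)/2$.
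\item If line 4 is omitted, the same holds for every drifting plant.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $(V,u(\cdot))$ be the certificate and $a_*=\max_{\|e\|_\infty\le1}V(e)$. By \eqref{eq:ca}, $\mu\|x\|\le V(x)$. With \eqref{eq:cc} and $\alpha\ge2$, this gives $\mu\le a_*\le2\delta/\epsilon$. There are four steps.

\noindent\textbf{Properties of the Value:} The feasible points of \eqref{eq:prog}, with $x$ regarded as a variable, form a convex cone. Hence $W_a$ is subadditive. Deleting the first stage of a feasible plan and appending a zero stage shows that $W_a(z_1)\le b_1$. Adding data cannot increase $W_a$, since each $g_s$ can be padded with zeros.

\noindent\textbf{Comparison with the Certificate:} We claim that, for the initial data and $a\le2\delta/\epsilon$,
\begin{equation}\label{eq:comp}
W_a(x)\le\max\{1,a/(2a_*)\}\,V(x).
\end{equation}
The argument uses only \eqref{eq:ca} and \eqref{eq:cb}. These remain true when $V$ is multiplied by a number larger than one, so we may assume $a\le2a_*$.

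Fix $\hat\Theta\in\C(\epsilon)$. Let $\hat z_0=x$, $\hat\phi_s=(\hat z_s,u(\hat z_s))$ and $\hat z_{s+1}=\hat\Theta\hat\phi_s$. Let $g_s$ attain $\|\hat\phi_s\|_\Phi$, and put $r_s=(\rho^2V(\hat z_s)^2-\ell(\hat\phi_s))^{1/2}$. By Lemma~\ref{lem:dual}(ii) and \eqref{eq:ca}, there is a vector $e$ with
\[
V(e)=(\alpha-1)a_*\epsilon\|g_s\|_1,\qquad V(\hat z_{s+1}\pm e)\le r_s .
\]
Thus $V(\hat z_{s+1})\le r_s$ and $V(e)\le r_s$. In the quadratic case, the parallelogram law gives $V(\hat z_{s+1})^2+V(e)^2\le r_s^2$. Therefore
\begin{equation}\label{eq:chi}
V(\hat z_{s+1})+2a\epsilon\|g_s\|_1\le V(\hat z_{s+1})+\frac{4V(e)}{\alpha-1}\le\chi r_s ,
\end{equation}
where $\chi=1+4/(\alpha-1)$ in general and $\chi=(1+16/(\alpha-1)^2)^{1/2}$ in the quadratic case. Under either hypothesis, $\chi\le1+8\delta/9$.

Let $\bar\rho=\rho+\delta$. Use these $g_s$ in \eqref{eq:prog}, with $b_0=V(x)$, $b_L=0$ and
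\[
b_s=V(\hat z_s)+\delta\bar\rho^{\,s-1}V(x),\qquad 0<s<L.
\]
The input constraints hold by \eqref{eq:cb}. Replacing $\hat z_L$ by $z_L=0$ costs at most
\[
a\|\hat z_L\|_\infty\le2\delta\rho^LV(x)/(\mu\epsilon)\le\delta\bar\rho^{\,L-1}V(x).
\]
By Lemma~\ref{lem:dual}(i) and \eqref{eq:chi}, constraint \eqref{eq:pb} therefore holds at every stage with $q_s=\chi r_s+\delta\bar\rho^{\,s}V(x)$. Finally,
\begin{equation}\label{eq:slack}
\begin{aligned}
\|(q_s,C\hat\phi_s)\|&\le\chi\rho V(\hat z_s)+\delta\bar\rho^{\,s}V(x)\\
&\le(\sigma-\delta/9)\,b_s .
\end{aligned}
\end{equation}
For $s=0$ the last step uses $\chi\rho+\delta\le\sigma-\delta/9$. For $s>0$ the middle expression is at most $\bar\rho b_s$. This proves \eqref{eq:comp}.

\noindent\textbf{Choice of the Price:} By \eqref{eq:comp} and $V(x_0)\le1$, line 1 stops no later than the first trial with $a\le2a_*$. That trial has $a\ge a_*\ge\mu$, which proves the first claim. The selected price also satisfies $a\ge a_*$, so \eqref{eq:comp} gives
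\begin{equation}\label{eq:lip}
W_a(e)\le a\|e\|_\infty\quad\text{for all } e.
\end{equation}

\noindent\textbf{Closed Loop:} Let $V_t=b_0$ be the optimal value at time $t$. The matrix that acts at time $t$ is consistent with the data in use, both for a fixed plant and for a drifting plant with line 4 omitted. Since $\phi_t=\Phi g_0$, Lemma~\ref{lem:dual}(i) gives
\[
\|x_{t+1}-z_1\|_\infty\le\|z_1-X^+g_0\|_\infty+\epsilon\|g_0\|_1+\epsilon\omega_t .
\]
The properties of the value, \eqref{eq:lip} and \eqref{eq:prog} now yield
\begin{align*}
V_{t+1}&\le b_1+a\|x_{t+1}-z_1\|_\infty\le q_0+a\epsilon\omega_t\\
&\le(\sigma^2V_t^2-\ell_t)^{1/2}+(1-\sigma)\omega_t .
\end{align*}
Also $V_0\le1$ and $\|u_t\|_\infty\le V_t$, so Lemma~\ref{lem:spec} applies.
\end{proof}

\begin{remark}
Inequality \eqref{eq:lip} involves all $2^n$ vertices of a cube, and the algorithm never checks it. It follows from the mere existence of the certificate. The controller computes a response only to the error that actually occurs, whereas a gain fixes the response to every error in advance.
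\end{remark}

\subsection{Complexity}
At time $t$, \eqref{eq:prog} is a second-order cone program with $O(L(N+t))$ variables, and $L=O(\log(2/(\mu\epsilon))/(1-\rho))$ suffices. Exact conic optimization is not needed. By \cite{btn,kocuk}, the cone $\{\|y\|\le b\}$ contains a rational polyhedral cone that has a lifted description of polynomial size and contains $\{(1+\delta/9)\|y\|\le b\}$. Because of the slack in \eqref{eq:slack}, the proof is unchanged if this cone is used in \eqref{eq:pc}. Each step is then a linear program, solvable in time polynomial in $1/(1-\rho)$ and the bit length of the instance and the recorded data.

\section{Data-Driven Linear Feedback}\label{sec:lti}

\subsection{A Sufficient Margin}
The next bound is close to the results on box uncertainty in \cite{cube,jkn}. It shows that the lower bound below has the right order. Fix $\hat\Theta\in\C(\epsilon)$, found by linear programming. For variables $P,M$, put $Y=[P\ M^T]^T$, $E=[0\ I_n\ 0]$, $F=[Y\ 0\ 0]$ and
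\[
G(\Theta)=\begin{bmatrix}\rho^2P&(\Theta Y)^T&(CY)^T\\ \Theta Y&P&0\\ CY&0&I\end{bmatrix}.
\]
With diagonal variables $\Lambda,\Xi,\Xi'\succeq0$, consider
\begin{subequations}\label{eq:sdp}
\begin{align}
&\begin{bmatrix}\Phi\Lambda\Phi^T&F\\F^T&G(\hat\Theta)\end{bmatrix}\succeq0,\quad G(\hat\Theta)\succeq E^T\Xi E,\label{eq:sa}\\
&\Xi\succeq16\epsilon^2(\Tr\Lambda)\one\one^T,\label{eq:sb}\\
&P\succeq\Xi'\succeq\epsilon^2(1-\rho)^{-2}\one\one^T,\label{eq:sc}\\
&P\succeq x_0x_0^T,\quad\begin{bmatrix}1&M_i\\M_i^T&P\end{bmatrix}\succeq0,\label{eq:sd}
\end{align}
\end{subequations}
where $M_i$ ranges over the rows of $M$.

\begin{theorem}\label{thm:sdp}
Every solution of \eqref{eq:sdp} gives a quadratic certificate at level $\epsilon$, with $K=MP^{-1}$. A solution exists if the instance has margin $\alpha=1+4\sqrt{\pi\ln(2N)}$.
\end{theorem}
\begin{proof}
By Schur complements, \eqref{eq:ca} is $G(\Theta)\succeq0$, and \eqref{eq:sd} expresses \eqref{eq:cb} and $V(x_0)\le1$. Write $H(z)=z^TG(\hat\Theta)z$, $p(z)=\|Ez\|_1$ and $q(z)=\|Fz\|_\Phi$.

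\noindent\textbf{Validity:} A diagonal $\Xi\succeq b\one\one^T$ satisfies $\xi^T\Xi\xi\ge b\|\xi\|_1^2$. Hence \eqref{eq:sc} gives the disturbance condition in \eqref{eq:cc}, and \eqref{eq:sa}, \eqref{eq:sb} give $16\epsilon^2(\Tr\Lambda)p^2\le H$. Lemma~\ref{lem:round} gives $q^2\le(\Tr\Lambda)H$. So $4\epsilon pq\le H$. By Lemma~\ref{lem:dual}(i), $z^TG(\Theta)z\ge H-4\epsilon pq\ge0$ on $\C(\epsilon)$.

\noindent\textbf{Feasibility:} Take $P,M$ from the certificate at level $\alpha\epsilon$. Lemma~\ref{lem:dual}(ii) gives $H\ge2(\alpha-1)\epsilon pq$. Let $\bar p,\bar q$ be the suprema of $p,q$ on $\{H\le1\}$. If $H$ is positive definite, there are $H$-unit vectors $e,f$ with $p\ge\bar p|\langle e,\cdot\rangle_H|$, $q\ge\bar q|\langle f,\cdot\rangle_H|$ and $\langle e,f\rangle_H\ge0$. At $z=e+f$ we get $pq\ge\bar p\bar qH/2$, so
\[
(\alpha-1)\epsilon\,\bar p\,\bar q\le1 .
\]
For singular $H$, apply this to $H+\eta\|z\|^2$. Both suprema are positive and increase as $\eta\downarrow0$, so their limits are finite and obey the same bound.

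Apply Lemma~\ref{lem:round} to $q$ and to $p$. This gives $\Lambda$ with $\Tr\Lambda\le2\bar q^2\ln(2N)$ and a diagonal $D\succ0$ with $\Tr D\le\pi\bar p^2/2$, such that \eqref{eq:sa} holds with $\Xi=D^{-1}$. Since $D^{-1}\succeq\one\one^T/\Tr D$ and $16\epsilon^2\Tr\Lambda\Tr D\le1$, \eqref{eq:sb} holds. Finally, \eqref{eq:cc} gives $(1-\rho)^2\xi^TP\xi\ge\alpha^2\epsilon^2\|\xi\|_1^2$. The same argument then yields \eqref{eq:sc}, because $\alpha^2\ge\pi/2$.
\end{proof}

\subsection{Hard Polytopes}
Both lower bounds use polytopes whose radius is hard to estimate. Hardness within a small power of $\log N$ is proved in \cite{vvyz}. We need a square-root gap and a sign vector as witness, so we prove the version that we use. The encoding of labels by basis vectors and the fourth-moment decoding follow \cite{dtv,grsw,brs}. The game is a smooth repetition in the sense of \cite{khot}, and the hashing is that of \cite{sketch}.

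\begin{lemma}\label{lem:poly}
Let $p=j^{12}$, where $j$ is a sufficiently large power of two. From a Boolean formula of length at most $\nu$, one can compute in time $(2^p\nu^{p^{3/4}})^{O(1)}$ a polytope $S=S(\Psi)\subseteq[-1,1]^d$, where $d$ is a square depending only on $\nu$ and $p$, with the following properties. If the formula is satisfiable, $S$ contains a sign vector. Otherwise $\rad S\le\sqrt{5d/p}$.
\end{lemma}
\begin{proof}
Let $k=j^9$ and $\beta=j^{-8}$.

\noindent\textbf{Game:} By the PCP theorem \cite{pcp}, we may replace the formula by $M=\nu^{O(1)}$ clauses, each on three distinct variables, such that in the unsatisfiable case every assignment violates a constant fraction of them. Repeating clauses makes $M$ depend only on $\nu$. Index the satisfying assignments of each clause by $\Sigma=\{1,\dots,8\}$, listing one twice.

The first prover receives a uniform $k$-tuple $c$ of clauses. The second receives the tuple $e$ obtained by replacing each clause, independently with probability $\beta$, by a random one of its variables. If the first answers $a\in\Sigma^k$, the second must answer $\pi_{ce}(a)$, which lists the labels of the unreplaced clauses and the values of the chosen variables.

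Condition on the set $J$ of replaced positions and on the other clauses. The provers must then win $|J|$ copies of the clause-variable game. In the unsatisfiable case, they do so with probability at most $(1-\eta)^{|J|}$ for an absolute $\eta>0$, by parallel repetition \cite{raz}. The value of the game is then at most $(1-\eta\beta)^k\le e^{-\eta j}$.

\noindent\textbf{Two Inequalities:} For a finite set $\Omega$, take a four-wise independent uniform family of maps $(h,\varsigma):\Omega\to\{1,\dots,p\}\times\{\pm1\}$. Cubic polynomials over a binary field give one of size $(p|\Omega|)^{O(1)}$. For $x\in\R^\Omega$, define
\[
\|x\|_\star=\max_{(h,\varsigma)}\sum_{l=1}^p\Big|\sum_{i:h(i)=l}\varsigma(i)x_i\Big| .
\]
Basis vectors have norm one, and the unit ball is described by $2^p$ inequalities for each map. For a random map, each inner sum $Z$ has $\E Z^2=\|x\|^2/p$ and $\E Z^4\le3\|x\|^4/p^2+\|x\|_4^4/p$. If $\|x\|_\star\le1$, then $\E|Z|\le1/p$. H\"older's inequality $(\E Z^2)^3\le(\E|Z|)^2\E Z^4$ gives
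\begin{equation}\label{eq:four}
\|x\|^6\le3\|x\|^4/p+\|x\|_4^4,\quad\text{so }\|x\|^2\le2 .
\end{equation}

Next, let $T_\beta$ be the matrix on $\Sigma^k$ with entries $\beta^{\mathrm{dist}(a,a')}$, for the Hamming distance. With one coordinate, a unit vector $x\ge0$ and any $\beta\in[0,1]$,
\[
\|T_\beta x\|_4^4\le\sum_ix_i^4+4\beta\sum_{i\ne l}x_i^3x_l+O(\beta^2)\le1+O(\beta^2),
\]
because $4\beta x_i^3x_l\le x_i^2x_l^2+4\beta^2x_i^4$. By Minkowski's inequality, the $\ell_2\to\ell_4$ norm is multiplicative under tensor products. So with $k$ coordinates, $T_{1/\sqrt k}$ has norm $O(1)$. Entrywise, $0\le T_\beta-I\le\beta\sqrt k\,T_{1/\sqrt k}$. Hence $f=(T_\beta-I)|x|$ satisfies
\begin{equation}\label{eq:hyper}
\|f\|_4^4\le O(\beta^4k^2)\|x\|^4=O(j^{-2})\|x\|^4/p .
\end{equation}

\noindent\textbf{Polytope:} Introduce $x_c\in\R^{\Sigma^k}$ for each $c$. Let $\pi_{ce}x_c$ be the vector of its sums over the fibers of $\pi_{ce}$. For each $e$, fix one compatible $c'$ and put $y_e=\pi_{c'e}x_{c'}$. For all compatible $c,e$, impose
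\[
\|x_c\|_\star\le1,\quad\|y_e\|_\star\le1,\quad\|\pi_{ce}x_c-y_e\|_\infty\le\tfrac1{5p}.
\]
Use the coordinates $\theta=(\mathsf Hx_c)_c$, where $\mathsf H$ is a Hadamard matrix of order $8^k$, and impose $\|\theta\|_\infty\le1$. This defines $S$, with $d=(8M)^k$ and $\|\theta\|^2/d=\E_c\|x_c\|^2$. A satisfying assignment gives feasible basis vectors $x_c$, and then $\theta$ is a sign vector.

\noindent\textbf{Unsatisfiable Case:} Fix $\theta\in S$ and call $c$ heavy if $\|x_c\|^2\ge4/p$. For a heavy $x=x_c$, \eqref{eq:four} gives $\|x\|_4^4\ge\|x\|^4/p$. Labels with $x(a)^2<\|x\|^2/(2p)$ contribute at most $\|x\|^4/(2p)$ to $\|x\|_4^4$. By \eqref{eq:hyper}, labels with $|x(a)|<4f(a)$ contribute less than this. So some label $a$ has $|x(a)|\ge\sqrt2/p$ and $f(a)\le|x(a)|/4$. Let the first prover answer $a$.

Given $c$, another label $a'$ has the same projection as $a$ with probability at most $\beta^{\mathrm{dist}(a,a')}$. The entry of $\pi_{ce}x$ at $\pi_{ce}(a)$ therefore differs from $x(a)$ by at most $f(a)$ in expected absolute value. By Markov's inequality, with probability at least $1/2$,
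\[
|y_e(\pi_{ce}(a))|\ge|x(a)|/2-1/(5p)\ge1/(2p).
\]
By \eqref{eq:four}, the second prover can answer each $b$ with probability at least $y_e(b)^2/2$. The provers then win with probability at least $\Pr(c\text{ heavy})/(16p^2)$. Thus $\Pr(c\text{ heavy})\le16p^2e^{-\eta j}\le1/(2p)$, and $\E_c\|x_c\|^2\le5/p$.
\end{proof}

\subsection{A Necessary Margin}
Lemma~\ref{lem:poly} shows that testing robustness is hard. It does not by itself prevent an algorithm from guessing a good controller whenever one exists. The next theorem excludes this as well.

\begin{theorem}\label{thm:lti}
There is an absolute constant $c>0$ with the following property. Fix a rational $\rho\in[1/2,1)$. Suppose a deterministic polynomial-time algorithm returns, for every instance with margin $\alpha(N)$, a static or dynamic LTI state feedback that internally stabilizes every plant in $\C(\epsilon)$.
\begin{enumerate}
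\item If $\alpha(N)$ is constant, then $\mathrm P=\mathrm{NP}$.
\item If $\alpha(N)=1+c\sqrt{\ln N}$, then satisfiability of formulas of length $\nu$ is decidable in time $2^{O(\log^4\nu)}$.
\end{enumerate}
This holds even if the algorithm is only required to work for $m=2n$ and for data from one trajectory with admissible inputs.
\end{theorem}
\begin{proof}
The algorithm will serve as a separation oracle for one of two convex sets. There are four steps.

\noindent\textbf{Instance:} Let $T_i=S(\Psi_i)\subset\R^n$, $i=1,2$. Take inputs $u,u'\in\R^n$ and write a general plant as
\[
x^+=\Delta_1u+\Delta_2(x-u)+B'u'.
\]
Record a trajectory of $x^+=u'$ from the origin. For each column $\psi$ of $\Psi_i$, apply $(u,u')=(0,\epsilon\psi)$. Then return to the origin with $(\epsilon\psi,0)$ if $i=1$, and with $(0,0)$ if $i=2$. The data have full rank. On $\C(\alpha\epsilon)$, the rows of $\Delta_i$ lie in $\alpha T_i$. Conversely, $\C(\epsilon)$ contains every plant with $B'=I$ and the rows of $\Delta_i$ in $T_i$.

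Take $C=I/4$, a unit vector $x_0$, and $\epsilon\le(1-\rho)/(\alpha n)$ small enough that the recorded inputs are admissible. The instance has margin $\alpha$ if
\begin{equation}\label{eq:small}
\min\{\rad T_1,\rad T_2\}\le1/(4\alpha\sqrt n).
\end{equation}
Indeed, use $V(x)=\|x\|$ and $u'=0$, with $u=x$ if $T_1$ is small and $u=0$ otherwise. The closed-loop matrix has norm at most $1/4$, and $\ell\le\|x\|^2/8$.

\noindent\textbf{Information in a Controller:} Let an LTI controller stabilize $\C(\epsilon)$, and let $K$ be its direct feedthrough from $x$ to $u$. Put $K_1=K$ and $K_2=I-K$. We claim that
\begin{equation}\label{eq:feed}
|\theta^TK_iw|\le2\quad\text{for }\theta\in T_i,\ \|w\|_\infty\le1 .
\end{equation}
Take $B'=I$ and $\Delta_i=\tau w\theta^T$ with $\tau\in[-1,1]$, and set the other $\Delta$ to zero. The closed-loop matrix has the form $\mathcal A+\tau bh^T$ with $h^Tb=\theta^TK_iw$, and it is Schur stable. The function $f(\zeta)=\zeta h^T(I-\zeta\mathcal A)^{-1}b$ is analytic on the unit disc, and
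\[
\det(I-\zeta(\mathcal A+\tau bh^T))=(1-\tau f(\zeta))\det(I-\zeta\mathcal A).
\]
So $f$ omits $(-\infty,-1]\cup[1,\infty)$. The complement of these rays is the conformal image of the disc under $2\zeta/(1+\zeta^2)$. Schwarz's lemma gives $|f'(0)|\le2$, which is \eqref{eq:feed}.

\noindent\textbf{Selecting a Formula:} Take two formulas, exactly one of them satisfiable, with polytopes $S_1,S_2\subset\R^d$ from Lemma~\ref{lem:poly}. We identify the unsatisfiable one. Define
\[
\mathcal K_i=\{X\in\mathrm{conv}\{\theta\theta^T:\theta\in S_i\}:\Tr X\ge d/2\}.
\]
If $S_i$ contains a sign vector $v$, then $\mathcal K_i$ contains $\frac34vv^T+\frac14\{X\succeq0:\Tr X\le r^2\}$, where $r$ is the inradius of $S_i$. Its volume, in the space of symmetric matrices, then exceeds a known number $v_0>0$ of polynomial bit length.

We use the central-cut ellipsoid method \cite[Thm.~3.2.1]{gls}. Each query is a rational point and a tolerance. If every query is answered by a hyperplane that separates the set from a point within the tolerance, then after polynomially many queries of polynomial size the method encloses the set in an ellipsoid of volume at most $v_0$. Run one copy for each $\mathcal K_i$. It suffices to show that at least one of the two pending queries can always be answered. The first copy to finish then identifies the unsatisfiable formula.

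A query outside the open set
\[
\mathcal U=\{X\succ0:\ \max\nolimits_lX_{ll}<1,\ \Tr X>d/2\}
\]
is answered by the condition that it violates. Suppose both queries lie in $\mathcal U$. Replace them by points $X_i=L_iL_i^T\in\mathcal U$ within the tolerance, where $L_i$ is square, rational and has orthogonal columns. Jacobi's method with rational rotations finds such $L_i$ in polynomial time. With $n=d^2$ and the standard basis $e_l$ of $\R^d$, define
\begin{align*}
T_1&=\tfrac{32}{n}\Big\{\sum\nolimits_l\theta_l\otimes L_2e_l:\theta_1,\dots,\theta_d\in S_1\Big\},\\
T_2&=\tfrac{32}{n}\Big\{\sum\nolimits_lL_1e_l\otimes\theta_l:\theta_1,\dots,\theta_d\in S_2\Big\}.
\end{align*}
Each $T_i$ is an invertible linear image of $S_i^d$, so it has $d$ times as many inequalities as $S_i$. The columns of each $L_i$ are orthogonal and $\Tr X_i<d$, so $\rad T_i\le32\sqrt d\,\rad S_i/n$. Since one formula is unsatisfiable, \eqref{eq:small} holds with $\alpha=\sqrt p/300$. For the values of $p$ chosen below, the assumed algorithm thus supplies $K_1,K_2$ satisfying \eqref{eq:feed}.

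For $\theta\in S_1$ and $s,w\in[-1,1]^d$, \eqref{eq:feed} gives
\[
|(\theta\otimes L_2s)^TK_1(\theta\otimes w)|\le n/16 .
\]
By Grothendieck's inequality \cite{krivine}, the bound on this bilinear form in $(s,w)$ at most doubles when the scalars are replaced by vectors of norm at most one. Replace $s_l$ by $e_l$, and $w_l$ by row $l$ of $L_2$. The result is $\langle K_1,\theta\theta^T\otimes X_2\rangle\le n/8$. Arguing in the same way for $S_2$, we obtain
\begin{align*}
\langle K_1,X\otimes X_2\rangle&\le n/8\quad\text{on }\mathcal K_1,\\
\langle K_2,X_1\otimes X\rangle&\le n/8\quad\text{on }\mathcal K_2.
\end{align*}
But $\langle K_1+K_2,X_1\otimes X_2\rangle=\Tr X_1\Tr X_2>n/4$. So $X_1$ violates the first inequality or $X_2$ violates the second. This answers one query.

\noindent\textbf{Deciding Satisfiability:} We use Selman's self-reduction \cite{selman}. Set one variable of a formula in both ways and run the selection procedure, with its time limit, on the two resulting formulas. Discard the one it names, or either one if it fails. A satisfiable formula remains satisfiable, since the choice matters only when exactly one branch is satisfiable. At most $\nu$ rounds decide the formula.

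For constant $\alpha(N)$, a constant $p$ suffices and the total time is polynomial. For the second claim, take the least admissible $p\ge\ln^4\nu$. Then $\ln N\le c_1p$ for an absolute $c_1$, and the total time is $2^{O(p)}$. With $c=1/(600\sqrt{c_1})$, we have $1+c\sqrt{\ln N}\le\sqrt p/300$ for large $p$.
\end{proof}

\begin{remark}
The first step of \cite[Algorithm~2]{zheng} computes a gain that stabilizes all of $\C(\epsilon)$. Theorem~\ref{thm:lti} therefore applies to every deterministic polynomial-time implementation of its multi-input version, at any relaxation order. For $\rho=1/2$, Algorithm~\ref{alg} needs a margin below $10$ for every $n$, $m$ and $N$.
\end{remark}

\section{Limits of Arbitrary Controllers}\label{sec:all}

A \emph{polynomial-time controller} computes $u_t$ deterministically from the instance and the history, in time polynomial in their bit length. It may be nonlinear and adaptive. For drifting plants, the dependence on $\rho$ in the quadratic case of Theorem~\ref{thm:rh} is optimal in this class.

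\begin{theorem}\label{thm:all}
Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Fix a rational $\rho$ such that $\alpha=1/(140\sqrt{1-\rho})\ge1$. For every polynomial-time controller, there are a multi-input instance with margin $\alpha$ and a drifting plant such that, with $w=0$, either $\|u_t\|_\infty>1$ or $\ell_t>1$ at some time $t$.
\end{theorem}
\begin{proof}
Let $\kappa=\lfloor1/(20(1-\rho))\rfloor$ and $\lambda=2/\kappa$. Then $\kappa\ge900$ and $\alpha^2\lambda^2\le1/(225\kappa)$. Consider the recursion
\begin{equation}\label{eq:rec}
\gamma_0=\tfrac12,\qquad\gamma_t=\lambda\sum_{j=\max\{0,t-\kappa-2\}}^{t-3}(\gamma_j+\xi_j).
\end{equation}
For $\xi=0$, its generating function $\frac12(1-\lambda\sum_{i=3}^{\kappa+2}\zeta^i)^{-1}$ has a pole in $(0,1)$, so the solution is unbounded. Fix $T$ such that this solution has $\gamma_{T-1}\ge\kappa+2$. Fix $p\ge5\kappa$ in Lemma~\ref{lem:poly}. These are constants, and $o(1)$ below refers to $\nu\to\infty$.

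\noindent\textbf{Instance:} Attach a formula of length at most $\nu$, with polytope $S_\tau$, to each sign string $\tau$ of length less than $T$. For $s=(s_0,\dots,s_{T-1})\in\{\pm1\}^T$, let $s_{<j}$ be its prefix of length $j$. The satisfiable formulas will be exactly those at the prefixes of a hidden string $s^*$. Let $v_j\in S_{s^*_{<j}}$ be a sign vector, chosen as a function of that formula.

Put $\Gamma=2^\nu$ and $|y|=\|y\|/\sqrt d$. The input is $u=(u^0,\dots,u^{T-1})$ and the state is $(y,r_1,\dots,r_\kappa,z)$. We write $r_i=\Gamma(\bar y_i,\bar u_i^0,\dots,\bar u_i^{T-1})$. The blocks $y$, $u^j$, $\bar y_i$, $\bar u_i^j$ and $z_{s,k,i}$ lie in $\R^d$. The nominal plant $\hat\Theta$ is
\begin{gather*}
y^+=0,\quad r_1^+=\Gamma(y,\sqrt d\,u),\quad r_i^+=r_{i-1}\ (i>1),\\
z_{s,k,i}^+=\Gamma(\bar y_i+s_{k-i}\bar u_i^{k-i}),
\end{gather*}
where $z$ is indexed by $s\in\{\pm1\}^T$, $1\le k\le T$ and $1\le i\le\min\{k,\kappa\}$. Write the last equation as $z^+=Gr$, and define
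\[
h(z)=\frac{\lambda}{\Gamma d}\max_{s,k}\sum_i\ \max_{\theta\in S_{s_{<k-i}}}\theta^Tz_{s,k,i}.
\]
This is the support function of the convex hull of $T2^T$ product polytopes that lie in disjoint sets of coordinates. The gauge of the hull is the sum of their gauges, so it is described by polynomially many inequalities. Let $S(\Psi)$ be its product with $[-\Gamma^{-2},\Gamma^{-2}]$ in each remaining coordinate of $\phi$.

Take $\epsilon=\Gamma^{-3}$, $\Phi=\epsilon\Psi$ and $X^+=\hat\Theta\Phi$. Then $\C(\alpha\epsilon)$ consists of all $\hat\Theta+\Delta$ with the rows of $\Delta$ in $\alpha S(\Psi)$. Let $\ell(\phi)=|y|^2/\kappa^2+\Gamma^{-4}\|\phi\|^2$. Start from $y=v_0/2$, $r=0$, $z=0$. The instance is computed from the formulas and $v_0$ alone.

\noindent\textbf{Margin:} Use the gain $u^j=-s^*_jy/\sqrt d$. Put $E_0=|y|^2$ and
\[
E_i=|\bar y_i|^2+\kappa\sum\nolimits_j|\bar y_i+s_j^*\bar u_i^j|^2,\quad E(r)=\sum\nolimits_{i=1}^\kappa E_i .
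\]
Note that $|\bar y_i\pm\bar u_i^j|\le3\sqrt{E_i}$. Fix $(s,k)$ in $h(Gr)$ and let $j=k-i$. If $s$ and $s^*$ agree through position $j$, term $i$ is at most $\lambda\sqrt{E_i/\kappa}$. If they differ before position $j$, the formula is unsatisfiable and the term is at most $3\lambda\sqrt{E_i/\kappa}$. At most one term remains, and it is at most $3\lambda\sqrt{E_i}$. Hence $h(Gr)\le6\lambda\sqrt{E(r)}$.

Define the positive definite quadratic form
\[
F(z)=\min\{E(r')+\kappa\Gamma^{-2}\|z'\|^2:\ z=Gr'+z'\}.
\]
Then $F(Gr)\le E(r)$. Since $h(z')\le\lambda\sqrt\kappa\|z'\|/\Gamma$, we also have $h^2\le37\lambda^2F$. Set
\[
V^2=\sum_{i=0}^\kappa\Big(3-\frac{2i}\kappa\Big)E_i+\frac F\kappa,\qquad U=\sum_{i=0}^\kappa E_i+F,
\]
so that $V^2/3\le U\le\kappa V^2$. The nominal closed loop shifts $E_i$ to $E_{i+1}$, and it decreases $V^2$ by at least $U/\kappa$.

On $\C(\alpha\epsilon)$, each entry of $\Delta\phi$ is at most $\alpha h(z)+o(1)V$ in absolute value, because $\|\phi\|_1\le\nu^{O(1)}\Gamma V$. The nominal $y^+$ is zero, so the $y$-component of $\Delta\phi$ adds at most $111\alpha^2\lambda^2F+o(1)V^2$ to the next value of $V^2$. The first term is at most $U/(2\kappa)$. The other components enter $V$ with a factor $1/\Gamma$ and add $o(1)V^2$. Also $\ell\le U/(8\kappa)+o(1)V^2$. For large $\nu$,
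\[
V(\Theta\phi)^2+\ell(\phi)\le\Big(1-\frac1{8\kappa}+o(1)\Big)V(x)^2\le\rho^2V(x)^2 .
\]
Moreover $\|u\|_\infty\le|y|\le V$, $V(x_0)^2=3/4$, and $V(w)=o(1)$ for $\|w\|_\infty\le\alpha\epsilon$. So the instance has margin $\alpha$.

\noindent\textbf{Drifting Plant:} For $1\le k\le T-3$, let $\theta_k\in S(\Psi)$ have the blocks $\lambda v_{k-i}/(\Gamma d)$ in the coordinates $z_{s^*,k,i}$ and zeros elsewhere. At time $k+1$, add $v_{k+2}\theta_k^T$ to the $y$-rows of $\hat\Theta$. At all other times use $\hat\Theta$. These matrices lie in $\C(\epsilon)$. For $t<T$ they give $y_t=\gamma_tv_t$, where $\gamma_t$ solves \eqref{eq:rec} with
\[
\xi_j=s_j^*f_j,\qquad f_j=v_j^Tu_j^j/\sqrt d .
\]
Here $u_j^j$ is block $j$ of the input at time $j$.

\noindent\textbf{Unpredictability:} For every polynomial $q$, there are infinitely many $\nu$ with the following property. Some distributions $\mathcal Y$ and $\mathcal N$, on satisfiable and unsatisfiable formulas of length at most $\nu$, cannot be distinguished with advantage $1/q(\nu)$ by circuits of size $q(\nu)$. This is the minimax argument of \cite{lipton}. If it failed, some random circuit would accept every satisfiable formula with probability at least $1/q(\nu)$ higher than every unsatisfiable one. Sampling polynomially many circuits and thresholding would give $\mathrm{NP}\subseteq\mathrm{P/poly}$.

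Draw $s^*$ uniformly. Independently draw the formulas at its prefixes from $\mathcal Y$, and all others from $\mathcal N$. We may assume that the controller respects the input bound on all these runs. On other inputs, impose its time limit and clip its output. Then $|f_j|\le\sqrt d$ always.

Fix $j$, and condition on $s^*_{<j}$ and on the formulas at the prefixes of length at most $j$. This fixes $v_0,\dots,v_j$. By \eqref{eq:rec} and the nominal equations, the loop up to time $j$ can be simulated without $s_j^*,\dots,s^*_{T-1}$. Since $T$ is constant, $f_j$ is computed from the formulas by a circuit of fixed polynomial size.

For each completion of $s^*$, replace the formulas at its longer prefixes, one at a time, by samples from $\mathcal N$. For $q$ large enough, indistinguishability applies to every threshold test on $f_j$. So each replacement changes the mean of $f_j$ by at most $2\sqrt d/q(\nu)$. After the last replacement, $f_j$ is independent of $s_j^*$. Therefore $|\E\xi_j|\le2T\sqrt d/q(\nu)$, which is $o(1)$ for large enough $q$.

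Since \eqref{eq:rec} is linear, $\E\gamma_{T-1}\ge\kappa+2-o(1)$. Some instance therefore has $|y_{T-1}|>\kappa$, and so $\ell_{T-1}>1$.
\end{proof}

\section{CONCLUSIONS}\label{sec:con}

With $\ell_\infty$-bounded noise and a fixed decay rate, a polynomial-time RH controller needs only a constant noise margin. Under the stated complexity assumptions, computing a stabilizing LTI controller for multi-input plants needs a margin of order $\sqrt{\log N}$. The advantage comes from replanning the trajectory, and it is lost if a robust gain is recomputed at each step.

Three questions remain. Theorem~\ref{thm:all} uses drifting plants, and we do not know whether execution data can remove the dependence on $\rho$ for a fixed plant. The lower bounds do not cover a fixed number of inputs. Finally, the constants are not optimized, and the practical conservatism of Algorithm~\ref{alg} has not been tested numerically.

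\end{document}
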